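\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{Near-Optimal Sketches for Shapley Values of Intrinsic Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $P$ be a set of $n$ points in a fixed dimension $d\ge2$, in general position and with polynomially bounded integer coordinates. Treat the points as players, and let a coalition be worth the $j$-th intrinsic volume of its convex hull. Tan (2020) asked whether $P$ can be replaced by a small weighted set, a \emph{coreset}, that preserves the Shapley value of every additional point up to a small relative error. We determine the worst-case number of bits that any summary with this guarantee needs, for constant error, for all $d$ and $j$, and up to polylogarithmic factors. For mean width the answer is $n^{(d-1)/(d+1)}$, and a coreset attains it. For area in the plane it is $n^{2/5}$. In 3-D it is $n^{1/2}$, $n^{2/3}$ and $n^{3/4}$ for mean width, surface area and volume. In all remaining cases, namely $d\ge4$ and $j\ge2$, it is $n$. Our summaries for area, surface area and volume are data structures rather than weighted point sets. All the lower bounds also apply to coresets that lie in a box of polynomial size.
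\end{abstract}

\section{Introduction}
The Shapley value measures how much one point contributes to the size of a convex hull. The points are inserted in random order, and each is credited with the expected increase that it causes. Known exact algorithms examine all $d$-tuples of a set in $\R^d$, so it is natural to ask how much of the set is needed for an approximate answer. In this paper we settle this question, up to polylogarithmic factors, for every intrinsic volume in every fixed dimension.

Formally, let $M_j(K)$ be the mean $j$-volume of the projection of a convex set $K\subset\R^d$ onto a uniformly random $j$-subspace. It is proportional to the $j$-th intrinsic volume \cite{Sch}. Thus $M_1$ is the mean width, $M_{d-1}$ is proportional to the surface area, and $M_d$ is the volume. Given a set $P$ and an additional player $x\in\R^d$, let
\[
\phi_P(x)=\E\big[M_j(\conv(A\cup\{x\}))-M_j(\conv A)\big],
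\]
where $A$ is the set of players that precede $x$ in a uniformly random order. We call the quantity in brackets the \emph{gain} of $x$.

For a weighted set $Q$, we define $\phi_Q$ by letting a point of weight $w$ arrive at an exponential time of rate $w$, while $x$ has rate $1$. This is a weighted Shapley value (compare \cite{KS}). An integer weight $w$ has the same effect as $w$ coincident players.

An \emph{$\eps$-coreset} of $P$ is a weighted set $Q$ with $\phi_Q(x)=(1\pm\eps)\phi_P(x)$ for all $x\in\R^d$. More generally, an \emph{$\eps$-sketch} is a bit string from which a fixed decoder computes $(1\pm\eps)\phi_P(x)$ for all $x\in\R^d$.

\paragraph*{Related work}
Cabello and Chan \cite{CC} computed the Shapley values for area and perimeter in the plane in $O(n^2)$ time. Tan \cite{Tan} computed them for mean width in 3-D in $O(n^3\log^2n)$ time. He proposed the notion of coreset above, and asked whether coresets exist, how large they must be, and how fast they can be found. We know of no earlier nontrivial bound for these questions.

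Directional width has coresets of size independent of $n$ \cite{AHV}, and so does the expected directional width of a stochastic point set \cite{HLPW}. A Shapley value, however, is a small difference between two expected sizes. It is also a sum of hinge functions. Li, Lin and Woodruff \cite{LLW} showed that sketching an average of such functions with additive error $\eta$ takes about $\eta^{-2d/(d+3)}$ space. Here we would need $\eta\le1/n$, and the bound is then at least linear for $d\ge3$.

We use sensitivity sampling \cite{LS}, the counting technique of Clarkson and Shor \cite{CS}, and a variant of Dudley's packing argument \cite{Dud}. Lemma~\ref{lem:private} is an elementary real-valued analogue of the principle of Brakensiek and Guruswami \cite{BG} that non-redundancy controls sparsification. The exponent $(d-1)/(d+1)$ is familiar from random and lattice points in convex position \cite{Bar}.

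\paragraph*{Our contributions}
Consider $n$ points in general position on a polynomial grid, and a constant $\eps\le1/2$. We show that the optimal worst-case size of a sketch is $n^{\alpha(d,j)}$ up to polylogarithmic factors, where $\alpha$ is as follows.
\begin{center}
\begin{tabular}{c|ccc}
 & $j=1$ & $j=2$ & $3\le j\le d$\\ \hline
$d=2$ & $1/3$ & $2/5$ & \\
$d=3$ & $1/2$ & $2/3$ & $3/4$\\
$d\ge4$ & $(d-1)/(d+1)$ & $1$ & $1$
\end{tabular}
\end{center}
For mean width the sketch is a weighted subset of $P$, and it can be found in near-quadratic time. For $d\ge4$ and $j\ge2$, no summary is substantially smaller than $P$. The precise statement is Theorem~\ref{thm:main}.

The exponents $2/5$ and $3/4$ come from rare events. The Shapley value of a query can be dominated by the orders in which one particular distant point, or one particular pair, arrives early. For volume in 3-D we use an exchange argument, which shows that one vertex of every facet can be replaced by many other points.

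\section{Preliminaries}
\subparagraph*{Assumptions}
The dimension $d\ge2$ is fixed. The set $P$ has $n$ points, no $d+1$ on a hyperplane, with integer coordinates bounded by a fixed power of $n$. We write $\phi=\phi_P$, $\hat x=(x,1)$ and $t_+=\max(t,0)$. The symbols $\lesssim$ and $\asymp$ hide constants, and $\tO$ hides powers of $\log n$ and $1/\eps$. In upper bounds we may assume that $n$ is large and that $\eps$ lies between $1/n$ and a small constant. It suffices to achieve error $O(\eps)$. Running times refer to the real RAM.

\subparagraph*{Random permutations}
Fix a $j$-subspace $E$ on which $P$ projects in general position, as it does for almost all $E$. A \emph{facet} $\sigma$ is an oriented $j$-subset of $P$. Let $\ell_\sigma(x)$ be the signed volume of the projection of the simplex $\sigma\cup\{x\}$. It is an affine function of $x$. A point is \emph{above} $\sigma$ if $\ell_\sigma$ is positive there. The \emph{level} $k_\sigma$ is the number of points of $P$ above $\sigma$. The planar case of the next formula is from \cite{CC}.

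\begin{lemma}\label{lem:formula}
With $g(k)=j!/((k+1)\cdots(k+j+1))$, we have $\phi(x)=\E_E\sum_\sigma g(k_\sigma)\,\ell_\sigma(x)_+$.
\end{lemma}
\begin{proof}
In each projection, $x$ gains the simplices over the facets of the current hull that it is above. A given $\sigma$ is a facet of that hull exactly when its $j$ vertices precede $x$ and the $k_\sigma$ points above it follow $x$. This has probability $g(k_\sigma)$.
\end{proof}

The \emph{tier} of $\sigma$ is the power of two $\kappa$ with $\kappa/2<k_\sigma+1\le\kappa$. Thus $g(k_\sigma)\asymp\kappa^{-j-1}$.

\begin{lemma}\label{lem:net}
There is a grid $X$ of $n^{O(1)}$ queries, of spacing $n^{-O(1)}$, on which $n^{-O(1)}\le\phi\le n^{O(1)}$, with the following property. A sketch, or a weighted subset of $P$, that has relative error $\eps$ on $X$ yields relative error $O(\eps)$ on $\R^d$.
\end{lemma}
\begin{proof}
The hull of $P$ contains a ball of radius $n^{-O(1)}$, and the simplices $\sigma\cup\{x\}$ cover the projected hull of $P\cup\{x\}$. So Lemma~\ref{lem:formula} gives $\phi(x)/|\hat x|\ge n^{-O(1)}$. Every gain is an average of sums of functions $(\ell_\sigma)_+$. Hence, for every weighted subset $Q$, the ratio $\phi_Q(x)/|\hat x|$ is an $n^{O(1)}$-bounded and $n^{O(1)}$-Lipschitz function of $\hat x/|\hat x|$. A sufficiently large and fine grid approximates all these directions.
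\end{proof}

\subparagraph*{Shallow facets}
Given $\kappa\ge1$, call a facet \emph{shallow} if its level is at most $4\kappa$. Take $q$ of its vertices, and sample every other point with probability $1/(2\kappa)$. It is then a facet of the hull of the chosen points with probability $\gtrsim\kappa^{q-j}$. This remains true if we sample only from a subset that contains its vertices. Taking expectations gives the following bounds \cite{CS}.

\begin{lemma}\label{lem:cs}
Let $j\in\{2,3\}$, and fix $E$.
\begin{enumerate}
\item[(a)] Any $j-1$ points lie in $O(\kappa)$ shallow facets.
\item[(b)] The shallow facets inside a convex set $B\subset E$ have total $(j-1)$-volume $O(\kappa^j|\partial B|)$. For those with a given vertex, the total is $O(\kappa^{j-1}|\partial B|)$.
\item[(c)] If $d=3$, then among any $m$ points of $P$, only $O(m\kappa)$ pairs lie on a plane that has at most $4\kappa$ points of $P$ strictly on one side.
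\end{enumerate}
\end{lemma}
\begin{proof}
A hull has at most two facets through $j-1$ given points, and a hull inside $B$ has boundary measure at most $|\partial B|$. Each pair in (c) is an edge of the hull of the sample with probability $\gtrsim\kappa^{-2}$, and that hull has $O(m/\kappa)$ edges in expectation.
\end{proof}

\section{Sampling Sums of Hinge Functions}
We first develop the tool behind all the upper bounds. Let $f_1,\dots,f_m$ be $n^{O(1)}$ nonnegative functions, called \emph{terms}, on a set of $n^{O(1)}$ queries. Let $\Phi\ge\sum_if_i$ take values between $n^{-O(1)}$ and $n^{O(1)}$. The \emph{sensitivity} of $f_i$ is $s_i=\max_xf_i(x)/\Phi(x)$, and a query $x_i$ attaining it is its \emph{witness}. We write $S$ for the total sensitivity of the family under discussion. Subfamilies keep the same $\Phi$ and the same witnesses, so we may split a family into classes and bound $S$ for each.

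\begin{lemma}\label{lem:sample}
Keep each $f_i$ independently with probability $\pi_i=\min\{1,C\eps^{-2}(s_i+1/m)\log n\}$, for a large constant $C$, and give it weight $1/\pi_i$. With high probability $\tO(S+1)$ terms are kept, and their weighted sum is within $\eps\Phi$ of $\sum_if_i$ at every query.
\end{lemma}
\begin{proof}
At a query $x$, every term with $\pi_i<1$ contributes at most $\eps^2\Phi(x)/(C\log n)$. Apply the Chernoff bound and a union bound.
\end{proof}

A family of pairs $(f_i,x_i)$ is \emph{private} if $f_i(x_i)>0$ and $f_{i'}(x_i)\le f_i(x_i)/4$ whenever $i'\ne i$.

\begin{lemma}\label{lem:private}
Let $S\ge1$, and let $c_i\ge0$ satisfy $\sum_ic_i\le W$, where $W>0$. There is a private subfamily of $\Omega(S/\log n)$ terms, each with $s_i\ge Sc_i/(4W)$ and $s_i\ge1/(4m)$.
\end{lemma}
\begin{proof}
The terms that violate one of the two inequalities have total sensitivity at most $S/2$. Among the others, some class $s<s_i\le2s$ has total sensitivity $\Omega(S/\log n)$. Pick each of its terms with probability $s/8$. Given that $i$ is picked, the other picked terms have expected sum at most $s\Phi(x_i)/8\le f_i(x_i)/8$ at $x_i$. So this sum is at most $f_i(x_i)/4$ with probability at least $1/2$. The picked terms for which this happens form a private family of expected size $\Omega(S/\log n)$.
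\end{proof}

\begin{lemma}\label{lem:pack}
Let $(\ell_i,x_i)$ be a private family of $N$ affine functions on $\R^e$, with the values $\ell_i(x_i)$ within a factor $n^{O(1)}$ of each other. If $e=1$, then $N=O(\log n)$. If the $x_i$ lie in a ball of radius $r$ and $\ell_i(x_i)\ge\delta r|\nabla\ell_i|$ for all $i$, then either $N=O(\log n)$, or $\delta\le4$ and $N=O(\delta^{-(e-1)/2}\log n)$.
\end{lemma}
\begin{proof}
At the cost of a factor $O(\log n)$, assume that the values $\ell_i(x_i)$ are within a factor $2$. We may assume that at least two functions remain. For $i\ne i'$ we have $\ell_i(x_{i'})\le\ell_i(x_i)/2$. So the unit vector $u_i=\nabla\ell_i/|\nabla\ell_i|$ satisfies $\langle u_i,x_i-x_{i'}\rangle\ge\ell_i(x_i)/(2|\nabla\ell_i|)>0$. On a line this allows only two points.

In general, scale so that $r=1$. Then $\langle u_i,x_i-x_{i'}\rangle\ge\delta/2$, and hence $\delta\le4$. For $t,t'\in[1,2]$,
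\[
|(x_i+tu_i)-(x_{i'}+t'u_{i'})|^2\ge4\langle x_i-x_{i'},\,tu_i-t'u_{i'}\rangle\ge4\delta .
\]
Thus the segments $x_i+[1,2]u_i$ have disjoint open $\sqrt\delta$-neighborhoods. Each has volume $\gtrsim\delta^{(e-1)/2}$, and all lie in a ball of radius $5$.
\end{proof}

Suppose now that all witnesses satisfy $|x_i|\le r$. Call a point $p$ \emph{remote} from $x_i$ if $|p|\ge100r$, or if $|p|\le r/100$ and $|x_i|\ge r/4$. Moving the witnesses towards remote points will remove one dimension from the packing problem.

\begin{theorem}\label{thm:hinge}
Let $d\in\{2,3\}$ and $f_i=(\ell_i)_+$, where each $\ell_i$ is affine and is positive on at most $4\kappa$ points of $P$. Let all points and gradients have norm $n^{O(1)}$. Suppose that $|x_i|\le r$, $\Phi(x_i)\ge\lambda$ and $\sum_i|\nabla\ell_i|\le W$, and put $\Lambda=Wr/\lambda$.
\begin{enumerate}
\item[(a)] We always have $S=\tO(1+\Lambda^{(d-1)/(d+1)})$.
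\item[(b)] If each $\ell_i$ vanishes at a point $p_i\in P$ remote from $x_i$, then $S=\tO(\kappa)$ for $d=2$, and $S^3=\tO(1+\Lambda\kappa^2)$ for $d=3$.
\item[(c)] If the witnesses are collinear, or if $d=3$ and all $\ell_i$ vanish at the same two points of $P$, then $S=\tO(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $S\ge1$. Lemma~\ref{lem:private} with $c_i=|\nabla\ell_i|$ gives a private family of size $N=\Omega(S/\log n)$ with $\ell_i(x_i)\ge\delta r|\nabla\ell_i|$, where $\delta=S/(4\Lambda)$. Lemma~\ref{lem:pack} now gives (a). It also lets us assume $\delta\le4$.

For (b), sample $P$ at rate $1/(2\kappa)$. Retain $i$ if $p_i$ is sampled and $\ell_i$ is positive at no sampled point. Some sample retains $\Omega(N/\kappa)$ indices, and for these $\ell_{i'}(p_i)\le0=\ell_i(p_i)$. So the retained family stays private when $x_i$ is replaced by $x_i'=\mu_ix_i+(1-\mu_i)p_i$, for any $0<\mu_i\le1$.

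If $|p_i|\ge100r$, choose $x_i'$ on the boundary of $[-2r,2r]^d$. Otherwise choose it on the boundary of $[-r/10,r/10]^d$. In both cases $\mu_i\gtrsim1$. A constant fraction of the $x_i'$ lie on one face of one cube. Lemma~\ref{lem:pack}, applied in that face, gives $S/\kappa=\tO(1)$ for $d=2$, and $S/\kappa=\tO(\delta^{-1/2})$ for $d=3$. This proves (b).

The first part of (c) is the case $e=1$ of Lemma~\ref{lem:pack}. In the second part, the $\ell_i$ are linear functions of the two-dimensional displacement of $x$ from a common line. Rescale the displacement of each witness to lie on the boundary of a fixed square. This preserves privacy and changes values by polynomial factors. Now apply the case $e=1$ to each side of the square.
\end{proof}

\section{Constructing the Sketches}
\subsection{Classification of Cases}
For $d\ge4$ and $j\ge2$ we store $P$. There remain mean width in every dimension, area in the plane, and surface area and volume in 3-D. For mean width we sample points. For area and surface area we sample terms of Lemma~\ref{lem:formula}. For volume we do both.

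By Lemma~\ref{lem:net} we only consider queries in $X$, and all stored numbers can be rounded to $O(\log n)$ bits. The affine changes of coordinates below have polynomial distortion. They multiply all terms by a common factor, so they preserve sensitivities.

\subsection{Handling Mean Width}
We use the following fact \cite{BI,Dud}: a convex body in the unit ball is within Hausdorff distance $\delta$ of a polytope with $O(\delta^{-(d-1)/2})$ vertices.

\begin{lemma}\label{lem:random}
Let $\mu$ be a probability measure on a $d$-dimensional box, with density within constant factors of uniform. For a suitable $M=\tO(n)$, with high probability $M$ independent samples have the following properties.
\begin{enumerate}
\item[(a)] Every convex set $K$ contains a fraction $\mu(K)\pm O(\eps)(\mu(K)+1/n)$ of them.
\item[(b)] Every subset in convex position has size $\tO(n^{(d-1)/(d+1)})$.
\end{enumerate}
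\end{lemma}
\begin{proof}
Take the box to be the unit cube, and let $K$ lie in it. If $\vol K\ge\eps/n$, apply the fact above with $\delta=\eps$ in John's position. This gives polytopes $K^-\subseteq K\subseteq K^+$ of volume ratio $1+O(\eps)$, with $\eps^{-O(1)}$ vertices on a polynomial grid. There are only $\exp(\eps^{-O(1)}\log n)$ such polytopes, so the Chernoff bound and a union bound give (a). A smaller $K$ lies in a convex set of volume $\eps/n$.

For (b), let $\delta=n^{-2/(d+1)}$. The boundary of any convex subset of the cube is within $O(\delta)$ of the boundary of a grid polytope with $O(\delta^{-(d-1)/2})$ vertices. Each such neighborhood has measure $O(\delta)$. By a union bound, all of them contain $O(\delta M+\delta^{-(d-1)/2}\log n)$ samples.
\end{proof}

\begin{lemma}\label{lem:width}
For $j=1$, a weighted subset of $\tO(n^{(d-1)/(d+1)})$ points that is an $\eps$-coreset can be found in $\tO(n^2)$ time, with probability at least $3/4$.
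\end{lemma}
\begin{proof}
Put the centroid at the origin, and scale so that $\sum_p|p|=n$. Lemma~\ref{lem:formula} gives $\phi(x)\gtrsim n^{-2}\sum_p|p-x|\gtrsim(1+|x|)/n$.

Measure the halfspaces $H=\{y:\langle u,y\rangle>t\}$ by $dH=2\,du\,dt$, where $du$ is the uniform probability measure on unit vectors. The gain of $x$ over a nonempty set $A$ is the measure of the halfspaces that contain $x$ and miss $A$. Write $Q(H)$ for the weight of $Q$ in $H$. The probability that $A$ is nonempty and misses $H$ is
\[
\gamma_Q(H)=\frac1{1+Q(H)}-\frac1{1+Q(\R^d)}=\frac{Q(H^c)}{(1+Q(H))(1+Q(H)+Q(H^c))},
\]
and $\phi_Q(x)=\int_{H\ni x}\gamma_Q(H)\,dH$.

Now rescale $(u,t)$ so that $\|u\|_\infty=1$. Only $|t|\le n^{O(1)}$ matters. Split this parameter space into $O(\log n)$ boxes. Each is a face of the cube times either $[-1,1]$ (put $R=1$) or a dyadic interval $\pm[R,2R]$. Such a box has measure $\asymp R$, and its density is within constant factors of uniform.

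Draw a sample as in Lemma~\ref{lem:random} from each box. Let $\widetilde\phi_Q$ be the resulting estimate of the integral. In each box, the halfspaces that contain $x$ and miss $A$ form a convex set. This set is empty unless $R\lesssim1+|x|+|p_1|$, where $p_1$ is the first point of $Q$ to arrive. Apply Lemma~\ref{lem:random}(a), sum over the boxes and average over $A$. Simultaneously for all weighted subsets $Q$ and all $x\in X$, we get
\begin{equation}\label{eq:disc}
|\widetilde\phi_Q(x)-\phi_Q(x)|\lesssim\eps\phi_Q(x)+\eps\,(1+|x|+\E|p_1|)/n .
\end{equation}
Here $\E|p_1|$ is the weighted mean of $|p|$ over $Q$.

Take as new queries the sampled halfspaces and their complements, omitting those that miss $P$. Let $f_p(H)$ be the indicator of $p\in H$, and let $\Phi(H)=|P\cap H|$. In a private family, $p_i\in H_{i'}$ holds only for $i'=i$. Membership of $p_i$ is a linear condition on $(u,t)$. So the witnesses that come from one box, and are all halfspaces or all complements, are in convex position. By Lemmas~\ref{lem:private} and~\ref{lem:random}(b), $S=\tO(n^{(d-1)/(d+1)})$.

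Lemma~\ref{lem:sample} gives a weighted subset $Q$ of this size with $\gamma_Q=(1\pm O(\eps))\gamma_P$ on all sampled halfspaces. Hence $\widetilde\phi_Q=(1\pm O(\eps))\widetilde\phi_P$. The total weight of $Q$ is $(1\pm\eps)n$, so by Markov's inequality $\E|p_1|=O(1)$ except with probability $0.1$. Applying \eqref{eq:disc} to $P$ and to $Q$ proves the error bound. The sensitivities are found by testing every point against the $\tO(n)$ sampled halfspaces.
\end{proof}

\subsection{Handling Area in the Plane}
\begin{lemma}\label{lem:area}
For $d=j=2$, the terms $g(k_\sigma)(\ell_\sigma)_+$ have total sensitivity $\tO(n^{2/5})$ with respect to $\Phi=\phi$.
\end{lemma}
\begin{proof}
Consider a class of terms of one tier $\kappa$ whose witnesses have $\phi$-values within a factor $2$. By Theorem~\ref{thm:hinge}(c), we may assume that the witnesses are not collinear. Choose affine coordinates in which the largest triangle $T$ spanned by witnesses is equilateral, of side $1$, and centered at the origin. Then all witnesses have norm at most $r=2$. Let their $\phi$-values in these coordinates lie in $[\lambda,2\lambda]$.

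Every line is at distance at least $1/3$ from some corner of $T$. Summing Lemma~\ref{lem:formula} over the corners gives $\sum_{p,q}|p-q|\lesssim n^3\lambda$. So some $o\in P$ has $\sum_p|p-o|\lesssim n^2\lambda$. By Lemma~\ref{lem:cs}(a), we may take $W\lesssim\kappa^{-2}\sum_p|p-o|$, so $\Lambda\lesssim n^2/\kappa^2$. For the terms with an endpoint of norm at least $200$, Theorem~\ref{thm:hinge} gives both $S^3=\tO(n^2/\kappa^2)$ and $S=\tO(\kappa)$. Hence $S^5=\tO(n^2)$.

For the other terms, put $D=\min\{\operatorname{diam}P,1/3\}$. Lemma~\ref{lem:cs}(b) gives $W\lesssim D$. We claim that $\lambda\gtrsim D/n$. In any order of $P$, take the first prefix of diameter at least $D/2$. Its last point $p$ is at distance at least $D/2$ from an earlier point $q$, and the prefix lies within $1/6$ of the line $pq$. A corner of $T$ at distance at least $1/3$ from that line therefore gains $\gtrsim D$ over this prefix. An additional player follows exactly this prefix with probability $1/(n+1)$, which proves the claim. So $\Lambda\lesssim n$ and $S=\tO(n^{1/3})$.
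\end{proof}

\subsection{Handling Surface Area in 3-D}
For $d=3$ and $j=2$, we describe $E$ by its unit normal $z$. Then $\ell_{ab}(x)=\frac12\det(z,a-x,b-x)$. The following normalization serves for both surface area and volume.

\begin{lemma}\label{lem:normal}
Let $d=3$ and $j\in\{2,3\}$. After an affine change of coordinates and a rescaling of $\phi$,
\[
\sum_{p\in P}|p|\lesssim n\qquad\text{and}\qquad\phi(x)\gtrsim(1+|x|)/n .
\]
For $j=2$, the formula for $\ell_{ab}$ holds with $z$ replaced by a vector $z'$ of norm at most $1$.
\end{lemma}
\begin{proof}
Put the centroid at the origin. By John's theorem, in a suitable orthonormal basis $\frac1n\sum_p|\langle p,u\rangle|\asymp|(\lambda_1u_1,\lambda_2u_2,\lambda_3u_3)|$, with $\lambda_1\ge\lambda_2\ge\lambda_3>0$.

For $j=3$, divide the coordinates by $\lambda_1,\lambda_2,\lambda_3$. This gives the first bound. A uniformly random point of $P$ now has expected distance $\gtrsim1$ from any plane, and $\gtrsim1+|x|$ from $x$. Choosing three points one after another, we see that they span with $x$ an expected volume $\gtrsim1+|x|$. Since $g\gtrsim n^{-4}$, the second bound follows.

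For $j=2$, divide by $\lambda_1,\lambda_2,\lambda_2$ instead. The first bound again holds, and $z'=(z_1\lambda_2/\lambda_1,z_2,z_3)$. If $|z_3|\ge1/2$, every unit vector $u\perp z'$ has $|(u_1,u_2)|\gtrsim1$. The same argument in the projection along $z'$ then gives a contribution $\gtrsim(1+|x\times z'|)/n$. By symmetry in $z_1$ and convexity, the average of $|x\times z'|$ over these $z$ is at least that of $|x\times(0,z_2,z_3)|$, which is $\gtrsim|x|$.
\end{proof}

The \emph{scale} of a point $y$ is the power of two $r$ with $r/2<1+|y|\le r$. Consider a class of terms given by shallow facets, whose witnesses have scale $r$, with $\Phi\ge\phi$. By Lemma~\ref{lem:normal}, $\Lambda\lesssim nW$.

Call a term \emph{central} if none of its vertices is remote from its witness. Its vertices are then among the $O(n/r)$ points with $1+|p|\asymp r$. By Lemma~\ref{lem:cs}(c), the central terms use $O(n\kappa/r)$ pairs of vertices, and Theorem~\ref{thm:hinge}(c) applies to each pair. So they have $S=\tO(n\kappa/r)$. They also have $S^2=\tO(1+nW)$ by part (a). Together with part (b), we obtain
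\begin{equation}\label{eq:two}
S^3=\begin{cases}\tO(1+n^2\kappa W/r)&\text{for central terms,}\\ \tO(1+n\kappa^2W)&\text{for other terms.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:surface}
For $d=3$ and $j=2$, there is an $\eps$-sketch of $\tO(n^{2/3})$ bits.
\end{lemma}
\begin{proof}
Projected areas are $n^{O(1)}$-Lipschitz in the direction. So, with relative error $1/n$ on $X$, we may replace $\E_E$ by an average over $n^{O(1)}$ generic directions. Fix a tier $\kappa$ and a witness scale $r$. For each direction, the term of $ab$ has gradient $\lesssim\kappa^{-3}$ times the projected length of $ab$.

For central terms, Lemma~\ref{lem:cs}(b) gives $W\lesssim r/\kappa$. For the others, Lemma~\ref{lem:cs}(a) gives $W\lesssim\kappa^{-2}\sum_p|p|\lesssim n/\kappa^2$. In both cases \eqref{eq:two} gives $S^3=\tO(n^2)$. Apply Lemma~\ref{lem:sample}.
\end{proof}

\subsection{Handling Volume in 3-D}
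We use the coordinates of Lemma~\ref{lem:normal}, and put $\rho=n^{1/4}$. A point $p$ is \emph{near} if $|p|\le\rho$, and \emph{far} otherwise. There are $O(n^{3/4})$ far points.

By Hadamard's inequality, $|\ell_{abc}(x)|\le|\hat a||\hat b||\hat c||\hat x|$. So the facets of tier greater than $n/5$ have total sensitivity $O(1)$. For the other facets we use an exchange property.

\begin{lemma}\label{lem:exchange}
Let $\sigma$ have tier $\kappa\le n/5$, and let $x$ be above $\sigma$. There are an edge $\tau$ of $\sigma$ and $\kappa$ points $h\in P$ such that each facet $\tau h$, oriented towards $x$, has level at most $4\kappa$ and satisfies $\ell_{\tau h}(x)\ge\ell_\sigma(x)/3$.
\end{lemma}
\begin{proof}
Use affine coordinates in which $x=0$ and the vertices of $\sigma$ are $e_1,e_2,e_3$. At least $3\kappa$ points $h\in P$ have $h_1+h_2+h_3>1$. Take the $3\kappa$ of them with the smallest values of
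\[
t(h)=\frac{h_1+h_2+h_3-1}{\max_ih_i}.
\]
For at least $\kappa$ of these the maximum is attained at the same index, say $1$. Let $\tau=e_2e_3$.

For each of these points, $\ell_{\tau h}(x)/\ell_\sigma(x)=h_1>1/3$. A point $y$ is above $\tau h$ exactly when $y_1+y_2+y_3-1<t(h)y_1$. If also $y_1+y_2+y_3>1$, then $y_1>0$ and $t(y)<t(h)$. So the points of $P$ above $\tau h$ consist of $e_1$, fewer than $\kappa$ points above $\sigma$, and fewer than $3\kappa$ others.
\end{proof}

Call such a $\tau$ a \emph{pivot} of $\sigma$ for $x$. Let $s(\sigma,\tau)$ be the maximum of $g(k_\sigma)\ell_\sigma(x)/\phi(x)$ over the $x\in X$ for which $\tau$ is a pivot, or $0$ if there is none. An edge is \emph{admissible} for tier $\kappa$ if it has a near endpoint or if $\kappa\le8\rho$.

\begin{lemma}\label{lem:pivot}
Fix a tier $\kappa\le n/5$. The sum of $s(\sigma,\tau)$, over all facets $\sigma$ of tier $\kappa$ and all their admissible edges $\tau$, is $\tO(n^{3/4})$.
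\end{lemma}
\begin{proof}
Sample $Y\subseteq P$ at rate $1/\kappa$. We form an auxiliary family. It has a term $\kappa^{-3}(\ell_{\tau h})_+$ for each admissible $\tau$, each $h\in Y$, and each orientation that makes $\tau h$ shallow. Let $\psi$ be the sum of these terms, and let $\Phi=\phi+\psi$. Each shallow facet has expected coefficient at most $3\kappa^{-4}$, so $\E\psi(x)\lesssim\phi(x)$.

Let $a$ denote a vertex of largest norm in a facet. Call the facet \emph{thin} if all its vertices are within $10\rho$ of the line through $0$ and $a$. The following bounds hold in expectation, for every scale $R$.
\begin{enumerate}
\item[(i)] There are $O(n^{3/4})$ pairs of far points that lie in a shallow facet and meet $Y$.
\item[(ii)] The terms whose vertices have norm at most $100R$ have gradient sum $O(R^2/\kappa)$.
\item[(iii)] The thin terms have gradient sum $O(n\rho/\kappa^2)$.
\item[(iv)] There are $O(n\kappa/R)$ terms that are not thin, in which $h$ is near and $a$ has scale $R$.
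\end{enumerate}
Bounds (i) and (ii) follow from parts (c) and (b) of Lemma~\ref{lem:cs}. For (iii), the thin facets with a given $a$ lie in a cylinder of surface area $O(\rho|a|)$. The shallow ones thus have total area $O(\kappa^2\rho|a|)$, and we sum over $a$.

For (iv), note that $|a|>10\rho$. Take the infinite square pyramid with apex $a$ whose cross-section orthogonal to $a$ at the origin is centered there and has side $4\rho$. All near points are in its interior. Its points of norm at most $|a|$ are within $4\sqrt2\rho<10\rho$ of its axis. So one of its four planes strictly separates $h$ from the third vertex of the facet. A plane through $a$ does this for at most two facets at $a$ of any convex hull. By the sampling argument of Lemma~\ref{lem:cs}, there are $O(\kappa^2)$ such shallow facets for each $a$. There are $O(n/R)$ choices of $a$, and $h\in Y$ has probability $1/\kappa$. This gives (iv).

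Call $Y$ \emph{typical} if these $O(\log n)$ bounds all hold up to a factor $O(\log n)$. By Markov's inequality, this has probability at least $0.9$. We claim that the auxiliary family then has total sensitivity $\tO(n^{3/4})$. Fix a witness scale $r$, and assign each term to the first case that applies.
\begin{itemize}
\item \textsc{Case 1}: $h$ and another vertex are far. By (i) and Theorem~\ref{thm:hinge}(c), $S=\tO(n^{3/4})$. Every remaining term has a near vertex.
\item \textsc{Case 2}: the term is central. Then $r\lesssim\rho$. By (ii) and \eqref{eq:two}, $S^3=\tO(n^2r)=\tO(n^{9/4})$.
\item \textsc{Case 3}: the term is thin. By (iii) and \eqref{eq:two}, $S^3=\tO(n^2\rho)=\tO(n^{9/4})$.
\item \textsc{Case 4}: none of the above. Then two vertices are far. Since Case 1 fails, they form $\tau$ and $h$ is near. As $\tau$ is admissible, $\kappa\le8\rho$. Fix the scale $R$ of $a$. By (iv), $S=\tO(n\kappa/R)$. By (ii) and \eqref{eq:two}, $S^3=\tO(n\kappa R^2)$. Hence $S^5=\tO(n^3\kappa^3)=\tO(n^{15/4})$.
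\end{itemize}
This proves the claim.

Let $S_\tau$ be the total sensitivity of the auxiliary terms with edge $\tau$ if $Y$ is typical, and $0$ otherwise. Suppose that $x$ attains $s(\sigma,\tau)$. With probability at least $1-e^{-1}-0.2$, the set $Y$ is typical, it contains one of the $\kappa$ points $h$ of Lemma~\ref{lem:exchange}, and $\psi(x)\lesssim\phi(x)$. In that event,
\[
s(\sigma,\tau)\lesssim\frac1\kappa\cdot\frac{\kappa^{-3}\ell_{\tau h}(x)}{\Phi(x)}\le\frac{S_\tau}{\kappa}.
\]
So $s(\sigma,\tau)\lesssim\E S_\tau/\kappa$. Each $\tau$ lies in $O(\kappa)$ facets of tier $\kappa$. Therefore the sum in the lemma is $\lesssim\E\sum_\tau S_\tau=\tO(n^{3/4})$.
\end{proof}

Lemma~\ref{lem:pivot} does not cover facets of high level with two far vertices. We let the decoder generate these from stored points.

\begin{lemma}\label{lem:volume}
For $d=j=3$, there is an $\eps$-sketch of $\tO(n^{3/4})$ bits.
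\end{lemma}
\begin{proof}
Store all far points. Also store a sample of $P$ at rate $\tO(1/\rho)$ that estimates every level $k$ by a number $\tilde k=k\pm\eps(k+\rho)$. Such a sample exists by the Chernoff bound. Call a facet \emph{deep} if $\tilde k\ge\rho$. A deep facet has $k\ge\rho/3$ and $g(\tilde k)=(1\pm O(\eps))g(k)$. Every other facet has tier at most $8\rho$. Split the sum in Lemma~\ref{lem:formula} into three parts.

The first part consists of the deep facets with three far vertices. The decoder evaluates it directly, using $\tilde k$.

The second part consists of the deep facets with exactly two far vertices. For each near point $c$, let $F_c$ be the sum over those with vertex $c$. The decoder can evaluate $F_c$, using $\tilde k$, once $c$ is stored. We treat $F_c$ as one term. Consider its witness $x$, and its facets $\tau c$ of a tier $\kappa\le n/5$ for which the far edge $\tau$ is a pivot. By Lemma~\ref{lem:exchange}, their contribution is
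\[
\lesssim\sum_\tau\kappa^{-5}\sum_{h:\ \tau h\text{ shallow}}\ell_{\tau h}(x)_+\lesssim\phi(x)/\kappa,
\]
since a facet has only three edges. Summing over $\kappa\gtrsim\rho$ and over $c$, these facets add $O(n/\rho)$ to the total sensitivity. Every other facet that contributes to $F_c(x)$ has tier greater than $n/5$ or an admissible pivot. So by Lemma~\ref{lem:pivot}, the terms $F_c$ have total sensitivity $\tO(n^{3/4})$.

The third part consists of the remaining facets, each as a separate term. They are not deep or have at most one far vertex, so all their edges are admissible. Their total sensitivity is also $\tO(n^{3/4})$. Apply Lemma~\ref{lem:sample} to the terms of the second and third parts.
\end{proof}

\section{Lower Bounds}
A \emph{gadget} consists of mandatory \emph{sites}, optional sites, some \emph{single points}, and a multiplicity $w$. All coordinates are at most $n^{O(1)}$. An \emph{instance} occupies the mandatory sites and an arbitrary subset of the optional ones. It has one player at each single point, and between $w$ and $O(w)$ players at each occupied site. This freedom lets every instance have exactly $n$ players.

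The gadget \emph{works} if there is a $\theta\ge n^{-O(1)}$ such that, in every instance and for every optional site $x$, we have $\phi(x)\le\theta$ if $x$ is occupied and $\phi(x)\ge4\theta$ if it is not.

\begin{lemma}\label{lem:gadget}
Suppose that a gadget with $m$ optional sites works. Then, for sets in general position on a sufficiently large polynomial grid, $\frac12$-sketches need $\Omega(m)$ bits in the worst case. Also, $\frac12$-coresets in a box of polynomial size need $\Omega(m/\log n)$ points.
\end{lemma}
\begin{proof}
In a box of polynomial size, gains are $n^{O(1)}$-Lipschitz in the positions of the points. So we can perturb each instance into general position on a polynomial grid, changing each relevant value by at most $\theta/100$, and then rescale. A sketch reveals which optional sites are occupied. Thus the $2^m$ instances need distinct sketches.

Changing a weight from $\omega$ to $\omega'$ changes whether that point precedes $x$ with probability $|1/(1+\omega)-1/(1+\omega')|$, under the natural coupling. So we may round the coordinates and the numbers $1/(1+\omega)$ of a coreset to $O(\log n)$ bits each, and still identify the instance.
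\end{proof}

From now on we generate the random order by independent uniform arrival times in $[0,1]$.

\subsection{A Sphere with Distant Apexes}
Let $e+q\le d$ and $1\le j-q\le e$. Place $q$ single points, the \emph{apexes}, at distance $R$ from the origin on $q$ coordinate axes orthogonal to $\R^e$.

\begin{lemma}\label{lem:apex}
Let $q\ge1$, and let $A$ lie in the unit ball of $\R^e$. The hull of $A$ and all the apexes has $M_j=cR^qM_{j-q}(\conv A)+O(R^{q-1})$, where $c>0$ is a constant and $M_{j-q}$ is taken in $\R^e$. If an apex is omitted, then $M_j=O(R^{q-1})$.
\end{lemma}
\begin{proof}
Up to a constant factor, $M_j(K)=\E\vol_j(GK)$ for a standard Gaussian $j\times d$ matrix $G$. Let $F$ be the span of the $q$ columns of $G$ that correspond to the apexes. Let $\pi$ be the projection onto $F^\perp$. Shrinking $F$ by the factor $R$ divides volumes by $R^q$. It takes the image of the hull to within $\|G\|/R$ of the hull of $\pi GA$ and those columns. The two volumes differ by $O(\|G\|^j/R)$.

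The latter hull is an iterated pyramid. Its volume is a constant times $\vol_{j-q}(\pi G\conv A)$ times the $q$-volume spanned by the columns. It is zero if a column is omitted. Given these columns, $\pi G$ acts on $\R^e$ as a standard Gaussian matrix with $j-q$ rows. Take expectations.
\end{proof}

\begin{lemma}\label{lem:sphere}
Let $e\ge2$, and let $j-q=1$ or $j-q=e=2$. Put $\beta=(q+1)(e-1)/(e+1)$. There is a working gadget with $\Omega(n^\beta)$ optional sites if $\beta<1$, and with $\Omega(n/\log n)$ if $\beta\ge1$.
\end{lemma}
\begin{proof}
The mandatory sites form a maximal $\xi$-separated subset of the unit sphere in $\R^e$. Each has an optional twin on the sphere at distance $\xi/3$. So there are $m\asymp\xi^{1-e}$ optional sites, and $n\asymp wm$. Let $\Gamma(t)$ be the expected gain of $x$ for $M_{j-q}$ in $\R^e$, given that $x$ arrives at time $t$. By Lemma~\ref{lem:apex}, if $R$ is a large power of $n$, then $\phi(x)$ is proportional to $J=\int_0^1t^q\Gamma(t)\,dt$, up to a negligible error. For $q=0$ this is exact.

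Suppose that $x$ is unoccupied. Then it is at distance at least $\xi/3$ from every occupied site. Once two sites have arrived, $x$ gains $\gtrsim\xi^{e+1}$. Indeed, for mean width it gains $\gtrsim\xi^2$ in every direction within $\xi/10$ of $x$. For area it gains a triangle inscribed in the circle, with sides at least $\xi/3$. So $J\gtrsim\xi^{e+1}$.

Suppose that $x$ is occupied. Its gain is zero if a player at $x$ has arrived. Otherwise the gain is $O(r^{e+1})$, where $r$ is the largest radius of a cap that contains $x$ and no arrived player. If $r\ge r'$ and $r'/\xi$ exceeds a large constant, then one of $O(1)$ fixed caps of radius $r'/4$ near $x$ is empty. Each of these holds $\gtrsim w(r'/\xi)^{e-1}$ players. Summing over $r'=2^i\xi$, we get, for a constant $c'>0$,
\[
\Gamma(t)\lesssim\sum_{1\le2^i\lesssim1/\xi}(2^i\xi)^{e+1}\exp\big(-c'tw2^{i(e-1)}\big),
\qquad
J\lesssim\frac{\xi^{e+1}}{w^{q+1}}\sum_{1\le2^i\lesssim1/\xi}2^{i(e+1)(1-\beta)} .
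\]
If $\beta\ge1$, the gadget works with $w=C\log n$, for a large constant $C$. If $\beta<1$, it works with $w^{q+1}=C\xi^{-(e+1)(1-\beta)}$. Then $n\asymp\xi^{-(e+1)/(q+1)}$, and $m\asymp n^\beta$.
\end{proof}

\subsection{Rare Tangents}
For $j=d\in\{2,3\}$ we use many single points. Write a point as $(u,v,z)$, where $u$ is absent if $d=2$. Let $L$ be a large integer. The sites will have $v\asymp L$, and the single points will have $v=0$. The gadget is the image of this configuration under the projective map
\[
(u,v,z)\longmapsto\frac{(u,1,z)}{v/L+1/R}.
\]
All denominators are positive, so levels are preserved. Up to a common factor, the volume of a simplex is divided by the product of the denominators at its vertices. We can therefore compute in the original coordinates, up to constants, as follows. Give each player at a site \emph{mass} $1$ and each single point mass $R$, and multiply the volume of a simplex by the masses of its vertices.

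We need two observations. First, by perturbation, Lemma~\ref{lem:formula} remains an upper bound for a degenerate instance if levels count only the players strictly above. Second, let $w\ge L$, and consider a hyperplane through $d-1$ single points and an occupied site. Suppose that one open side contains $x$, no occupied site, and $O(L)$ single points. Then
\begin{equation}\label{eq:rare}
\phi(x)\gtrsim L^{-d}R^{d-1}V,
\end{equation}
where $V$ is the volume of the simplex that $x$ spans with these $d$ points. To see this, let $x$ arrive during $[1/(2L),1/L]$. With conditional probability $\gtrsim L^{1-d}$, these $d$ points have arrived and no point on that side has.

\begin{lemma}\label{lem:lb2}
For $d=j=2$, there is a working gadget with $\Omega(n^{2/5})$ optional sites.
\end{lemma}
\begin{proof}
The sites are $(v,v^2)$ and the single points are $(0,-i^2)$, for integers $v,i\in[L,2L]$. A site is optional if $v$ is even and $4L/3\le v\le5L/3$. Let $R=w$, and let $x=(v_0,v_0^2)$ be optional.

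Suppose that $x$ is unoccupied. The slope from $(0,-v_0^2)$ to the site $v$ is $2v_0+(v-v_0)^2/v$. The line to the occupied site of smallest slope has no occupied site below it, and it passes at least $1/2$ above $x$. So $V\gtrsim L$, and \eqref{eq:rare} gives $\phi(x)\gtrsim w/L$.

Suppose that $x$ is occupied, and consider a facet with $\ell_\sigma(x)>0$. Assume first that its positive side meets the parabola in an interval $|v-c|<t$ with $t\le L/10$. Put $r=\max(1,t)$. The level is $\gtrsim wr$. The vertices are sites with $v=c\pm t$, or single points with $i^2=c^2-t^2$. So their indices are $v_0+O(r)$, and the candidates have total mass $O(wr)$. The triangle with $x$ has area $O(r^2L)$. Each dyadic range of $r$ thus contributes $O((wr)^{-3}(wr)^2r^2L)=O(rL/w)$.

Every other facet with $\ell_\sigma(x)>0$ has level $\gtrsim wL$. The total mass is $O(wL)$ and all areas are $O(L^3)$, so these facets contribute $O(L^2/w)$. Hence $\phi(x)\lesssim L^2/w$. The gadget works with $w=CL^{3/2}$, and then $n\asymp L^{5/2}$.
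\end{proof}

\begin{lemma}\label{lem:lb3}
For $d=j=3$, there is a working gadget with $\Omega(n^{3/4})$ optional sites.
\end{lemma}
\begin{proof}
The single points are $b_i=(i,0,i^2-9L^2)$, for integers $|i|\le2L^2$. The sites are $(u,v,u^2+v^2)$ with $v=\sqrt{9L^2-h^2}$, for integers $|u|\le L^2$ and $L\le h\le2L$. In the $(u,v)$-plane they form a grid of spacing $\asymp1$ in $[-L^2,L^2]\times I$, where $I=[\sqrt5L,\sqrt8L]$. A site is optional if $u$ is even, $|u|\le L^2/2$ and $4L/3\le h\le5L/3$. Let $R=wL$. Let $x$ be an optional site, with parameters $u_0,v_0,h_0$.

The part of the paraboloid below the plane $z=2c_1u+2c_2v-c_1^2-c_2^2+t^2$ projects to the disk with center $(c_1,c_2)$ and radius $t$. The point $b_i$ is on or below this plane exactly when
\begin{equation}\label{eq:single}
(i-c_1)^2\le9L^2+t^2-c_2^2,
\end{equation}
with equality when it is on the plane.

Suppose that $x$ is unoccupied. The planes with $c_1=u_0$ and $t^2=c_2^2-v_0^2$ pass through $b_{u_0-h_0}$ and $b_{u_0+h_0}$, and they have fewer than $4L$ single points below them. Increase $c_2$, starting from $v_0$. The plane reaches a site at planar distance $s$ from $x$ when $c_2-v_0=s^2/(2v)$. Stop at the first occupied site. Then $x$ is below the plane by $2v_0(c_2-v_0)\gtrsim1$. The three points on the plane project to a triangle of area $\gtrsim L^2$. So $V\gtrsim L^2$, and \eqref{eq:rare} gives $\phi(x)\gtrsim w^2L$.

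Suppose that $x$ is occupied. We show that $\phi(x)\lesssim L^4/w$. Consider a facet with $\ell_\sigma(x)>0$. If its positive side cuts a disk out of the paraboloid, let $f(v)=t^2-(v-c_2)^2$ be the squared half-length of the chord at height $v$. Put $r^2=\max\{1,\max_If\}$. Then $f(v_0)>0$ and $|c_1-u_0|\le r$. Fix a small constant $\eta>0$ such that $v_0$ is at least $2\eta L$ from the ends of $I$.
\begin{itemize}
\item \textsc{Case 1}: $r<\eta L$. Then $c_2\in I$, since otherwise $f$ would exceed $(2\eta L)^2$ at an end of $I$. So $r=\max(1,t)$, and the center is within $r$ of $(u_0,v_0)$. The level is $\gtrsim wr^2$. The candidate sites have mass $O(wr^2)$. By \eqref{eq:single}, the candidate single points have $|i-u_0|=h_0+O(r)$, so all candidates together have mass $O(wLr)$. At least one vertex is a site, because the single points lie in a vertical plane. The simplex with $x$ has volume $O(r^2L^2)$. Each dyadic range of $r$ therefore contributes
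\[
\lesssim(wr^2)^{-4}\cdot wr^2\cdot(wLr)^2\cdot r^2L^2=L^4/(wr^2).
\]
\item \textsc{Case 2}: $\eta L\le r\le L^2/4$. The affine function $f(v)+v^2$ is positive at $v_0$ and is at most $r^2+8L^2$ on $I$. Hence $|f'|\lesssim r^2/L$ on $[0,3L]$. It follows that $f\ge r^2/2$ on a subinterval of $I$ of length $\gtrsim L$, so the level is $\gtrsim wrL$. It also follows that $f(0)\lesssim r^2$, so by \eqref{eq:single} all vertices have $|u-u_0|\lesssim r$. The candidates have mass $O(wrL)$. After the shear $z\mapsto z-2u_0u+u_0^2$, they lie in a box with sides $O(r)$, $O(L)$ and $O(r^2)$. Each dyadic range of $r$ contributes $\lesssim(wrL)^{-1}r^3L=r^2/w$.
\item \textsc{Case 3}: all other facets. The positive side contains a half-plane through $x$ in the $(u,v)$-plane, or it is a disk that can be shrunk about $x$ until $r=L^2/4$. In both situations the level is $\gtrsim wL^3$. The total mass is $O(wL^3)$ and all volumes are $O(L^7)$. So the contribution is $O(L^4/w)$.
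\end{itemize}
Each case sums to $O(L^4/w)$. The gadget works with $w=CL$. Then $n\asymp L^4$, and there are $\Omega(L^3)$ optional sites.
\end{proof}

We can now combine the upper and lower bounds.

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and $1\le j\le d$, and let $\alpha=\alpha(d,j)$ be as in the table of Section~1. Consider sets of $n$ points in general position in $\R^d$, with integer coordinates bounded by $n^{c_0}$ for a constant $c_0$. Let $0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] Every such set has an $\eps$-sketch of $n^\alpha(\eps^{-1}\log n)^{O(1)}$ bits. For $j=1$, it has a weighted subset of that many points that is an $\eps$-coreset. A randomized algorithm finds one in $n^2(\eps^{-1}\log n)^{O(1)}$ time, with probability at least $3/4$.
\item[(b)] If $c_0$ is sufficiently large in terms of $d$, then $\eps$-sketches need $\Omega(n^\alpha/\log n)$ bits in the worst case. Also, $\eps$-coresets with arbitrary positive weights and with points anywhere in a box of polynomial size need $\Omega(n^\alpha/\log^2n)$ points in the worst case.
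\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:width}, \ref{lem:surface} and~\ref{lem:volume}, from Lemmas~\ref{lem:area} and~\ref{lem:sample}, and by storing $P$ when $\alpha=1$.

For (b), apply Lemma~\ref{lem:gadget}. For $j=d\in\{2,3\}$, use Lemmas~\ref{lem:lb2} and~\ref{lem:lb3}. Otherwise use Lemma~\ref{lem:sphere} with the following parameters.
\begin{center}
\begin{tabular}{c|ccccc}
 & $j=1$ & $j=2,\ d=3$ & $j=2,\ d\ge4$ & $j=3,\ d\ge4$ & $j\ge4$\\ \hline
$(e,q)$ & $(d,0)$ & $(2,1)$ & $(3,1)$ & $(2,2)$ & $(2,j-2)$\\
$\beta$ & $\frac{d-1}{d+1}$ & $2/3$ & $1$ & $1$ & $(j-1)/3$
\end{tabular}
\end{center}
In each column, $\min(\beta,1)=\alpha$.
\end{proof}

\section{Discussion}
We have determined, up to polylogarithmic factors, how far a set in general position on a polynomial grid can be compressed while preserving the Shapley values of additional points. By linearity, the bound $\tO(n^{3/4})$ also holds for every nonnegative combination of mean width, surface area and volume in 3-D.

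For weighted point sets in a box of polynomial size, Theorem~\ref{thm:main} gives the correct exponent in all but three cases. For area in the plane, and for surface area and volume in 3-D, the lower bounds apply to coresets, but our sketches also store weighted facets. We do not know whether weighted point sets alone can attain the exponents $2/5$, $2/3$ and $3/4$.

We have not optimized the dependence on $\eps$ or the logarithmic factors. It would also be interesting to construct these summaries in near-linear time.

\begin{thebibliography}{99}
\bibitem{AHV} P. K. Agarwal, S. Har-Peled and K. R. Varadarajan. Approximating extent measures of points. \emph{J. ACM} 51 (2004).
\bibitem{Bar} I. B\'ar\'any. Random points and lattice points in convex bodies. \emph{Bull. Amer. Math. Soc.} 45 (2008).
\bibitem{BG} J. Brakensiek and V. Guruswami. Redundancy is all you need. STOC 2025. arXiv:2411.03451.
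\bibitem{BI} E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16 (1975).
\bibitem{CC} S. Cabello and T. M. Chan. Computing Shapley values in the plane. SoCG 2019. arXiv:1804.03894.
\bibitem{CS} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4 (1989).
\bibitem{Dud} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10 (1974).
\bibitem{HLPW} L. Huang, J. Li, J. M. Phillips and H. Wang. $\eps$-kernel coresets for stochastic points. ESA 2016. arXiv:1411.0194.
\bibitem{KS} E. Kalai and D. Samet. On weighted Shapley values. \emph{Internat. J. Game Theory} 16 (1987).
\bibitem{LS} M. Langberg and L. J. Schulman. Universal $\eps$-approximators for integrals. SODA 2010.
\bibitem{LLW} Y. Li, H. Lin and D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. SODA 2023. arXiv:2211.07132.
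\bibitem{Sch} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd edition. Cambridge University Press, 2014.
\bibitem{Tan} S. Tan. Computing Shapley values for mean width in 3-D. arXiv:2002.05252, 2020.
\end{thebibliography}
\end{document}
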